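\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb R}

\title{A short proof of consensus and flocking under decaying\\ persistent excitation on rooted digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Hegselmann--Krause and Cucker--Smale models with bounded time delays and a positive, bounded, continuous influence function, on a digraph whose vertices lie within distance $\gamma$ from a root. On every arc, the integral of the communication weight over $[t,t+T]$ is at least a positive constant times $(1+t)^{-\beta}$. Cicolani, Continelli and Pignotti proved consensus for $\beta\gamma\le1$. They also proved flocking for $(\eta+\beta)\gamma<1$, when the influence at distance $R$ is at least $(1+R)^{-\eta}$, $\eta>0$.

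We give a short, self-contained proof of both theorems. It rests on one fact about a scalar linear system: a nonnegative solution, multiplied by a fixed exponential, is nondecreasing. The same proof gives flocking at the endpoint $(\eta+\beta)\gamma=1$.
\end{abstract}

\section{Introduction}

In the Hegselmann--Krause model \cite{HK} each agent moves its opinion towards those of its neighbors, and in the Cucker--Smale model \cite{CS} it does the same with its velocity. One asks whether the opinions reach consensus and, in the second case, whether the velocities align while the group stays together. Alignment may be obstructed by time delays, by missing links, and by links that fail from time to time.

Moreau \cite{Mor} treated linear systems on uniformly rooted networks, allowing a delay, and Proskurnikov and Calafiore \cite{PC} extended the theory to repeatedly connected and to reciprocal networks. Direct arguments valid for delays of any size are due to Somarakis and Baras \cite{SB}, under a reinforced connectivity assumption, and to Haskovec \cite{Has} and Rodriguez Cartabia \cite{RC}, for all-to-all interaction. Delayed flocking on rooted digraphs is studied in \cite{DHK}. Communication failures are studied in \cite{BF,ABR} under a uniform Persistence Excitation Condition, and in \cite{CCP1} together with delays, on strongly connected digraphs.

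In \cite{CCP2}, Cicolani, Continelli and Pignotti allowed the excitation to decay polynomially on a digraph that is only rooted. They obtained a consensus theorem and a flocking theorem \cite[Theorems 3.1 and 4.1]{CCP2}. Their proof, the only one we know in this generality, starts from invariance lemmas established in \cite{CCP1} by a first-exit-time argument. It then performs nested Gronwall estimates along a path and analyzes an infinite product. For the second-order model the estimates are derived again, and a stretched exponential bound is proved and summed.

Our purpose is to prove both theorems, with no added assumption, by a simpler argument. It uses no result from the papers above. There are two simplifications.

First, we freeze the coefficients along the given solution and work only with \emph{nonnegative} solutions $u$ of the resulting scalar linear system. If $K$ bounds the influence function, then $w_i(t)=e^{Kt}u_i(t)$ is nondecreasing. Applied to a solution minus its minimum, this gives the maximum principle, with no exit time. It also lets us take the delayed term out of the integral, so that the passage of information along an arc is a one-line inequality. The nested Gronwall estimates are no longer needed.

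Second, we analyze only the \emph{critical} decay rate. On a digraph of depth $\gamma$, an excitation of at least $(A/t)^{1/\gamma}$ forces the oscillation to be $O(t^{-\kappa A})$, where $\kappa>0$ does not depend on $A$. Consensus holds because some $A>0$ is admissible, and flocking holds because every $A$ is admissible. No infinite product or stretched exponential appears, and the second-order model needs no lemma of its own. Applying the same estimate twice gives the endpoint case of the flocking theorem, which for $\beta>0$ is not covered in \cite{CCP2}.

Several ingredients are borrowed. Propagating a bound from the root to contract the oscillation goes back at least to \cite{Mor}. Proposition~\ref{contraction} is a form of the contraction estimate of \cite{CCP2}, from which we take the time step, the comparison of both extremes with the root, and the use of the linear growth of the positions. The exponential shift is the usual way to make a Metzler matrix nonnegative. Applying a lower bound for nonnegative solutions to $y-\min y$ and $\max y-y$ is the classical passage from a Harnack inequality to decay of oscillation \cite{Mos}. A two-step argument at a critical exponent is also used in \cite{HW}, for a kinetic model.

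Section~\ref{sec2} fixes the notation and the standing assumptions. Section~\ref{sec3} contains the linear estimate and the consensus theorem, and Section~\ref{sec4} deduces the flocking theorem. The remarks are not used in the proofs of the theorems.

\section{Preliminary notions}\label{sec2}

Let $\mathcal G$ be a digraph without self-loops on $\{1,\dots,N\}$, $N\ge2$. We set $\chi_{ij}=1$ if $(j,i)$ is an arc, meaning that $i$ receives information from $j$, and $\chi_{ij}=0$ otherwise.

\begin{defn}[Rooted digraph]
The digraph $\mathcal G$ is \emph{rooted} at $r$ if a directed path leads from $r$ to every other vertex. Its \emph{depth} from $r$ is $\gamma:=\max_i\operatorname{dist}(r,i)\ge1$, where $\operatorname{dist}(r,i)$ is the least number of arcs in such a path and $\operatorname{dist}(r,r)=0$.
\end{defn}

Any root may be chosen. The number $\gamma$ is denoted by $\gamma_r$ in \cite{CCP2}.

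\begin{defn}[Generalized Persistence Excitation Condition \cite{CCP2}]
Measurable weights $\alpha_{ij}:[0,\infty)\to[0,1]$ satisfy this condition with exponent $\beta\ge0$ if, for some $T,\tilde\alpha>0$,
\begin{equation}\label{PE}
\int_t^{t+T}\alpha_{ij}(\sigma)\,d\sigma\ge\frac{\tilde\alpha}{(1+t)^\beta}
\qquad\text{for every arc $(j,i)$ and all } t\ge0.
\end{equation}
\end{defn}

Throughout, the delays $\tau_{ij}:[0,\infty)\to[0,\tau]$ are continuous, and $\tau>0$ is arbitrary. A \emph{solution} of any system below is continuous on $[-\tau,\infty)$, locally absolutely continuous on $[0,\infty)$, and satisfies the equations for a.e.\ $t>0$. Its restriction to $[-\tau,0]$ is the initial datum, which may be any continuous function.

\section{The first-order alignment model}\label{sec3}

The opinions $x_i(t)\in\R^d$, $i=1,\dots,N$, evolve by
\begin{equation}\label{HK}
\dot x_i(t)=\sum_{j\ne i}\chi_{ij}b_{ij}(t)\bigl(x_j(t-\tau_{ij}(t))-x_i(t)\bigr),
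\end{equation}
where, for an influence function $\psi:\R^d\times\R^d\to\R$,
\begin{equation}\label{rates}
b_{ij}(t):=\frac{\alpha_{ij}(t)}{N-1}\,\psi\bigl(x_i(t),x_j(t-\tau_{ij}(t))\bigr).
\end{equation}

\begin{defn}[Consensus]
A solution of \eqref{HK} \emph{converges to consensus} if its diameter $d_X(t):=\max_{i,j}|x_i(t)-x_j(t)|$ tends to $0$ as $t\to\infty$.
\end{defn}

\begin{thm}[{\cite[Theorem 3.1]{CCP2}}]\label{consensus}
Let $\mathcal G$ be rooted with depth $\gamma$, let $\psi$ be positive, bounded and continuous, and let \eqref{PE} hold with $0\le\beta\le1/\gamma$. Then every solution of \eqref{HK} converges to consensus.
\end{thm}

\subsection{Proof of the consensus result}

Let $\mathcal G$ be rooted at $r$ with depth $\gamma$. We study the scalar linear system
\begin{equation}\label{lin}
\dot y_i(t)=\sum_{j\ne i}a_{ij}(t)\bigl(y_j(t-\tau_{ij}(t))-y_i(t)\bigr),
\qquad a_{ij}\ge0,\quad \sum_{j\ne i}a_{ij}\le K,
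\end{equation}
with measurable coefficients and a constant $K>0$. Given a solution $y$ and $s\ge0$, let $m(s)$ and $M(s)$ be the minimum and the maximum of $y_i(t)$ over all $i$ and all $t\in[s-\tau,s]$. The \emph{oscillation} of $y$ is $D(s):=M(s)-m(s)$. Note that $\pm(y-c)$ solves \eqref{lin} for every constant $c$.

If $u$ solves \eqref{lin}, then $w_i(t):=e^{Kt}u_i(t)$ satisfies
\[
\dot w_i(t)=\Bigl(K-\sum_{j\ne i}a_{ij}(t)\Bigr)w_i(t)+\sum_{j\ne i}a_{ij}(t)\,e^{K\tau_{ij}(t)}\,w_j(t-\tau_{ij}(t)).
\]
Hence, if $0\le s<s'$ and all the $u_i$ are nonnegative on $[s-\tau,s']$,
\begin{equation}\label{key}
\dot w_i(t)\ \ge\ \sum_{j\ne i}a_{ij}(t)\,w_j(t-\tau_{ij}(t))\ \ge\ 0
\qquad\text{for a.e. } t\in[s,s'].
\end{equation}
This is the only differential inequality in the proof. Its first consequence is the well-known maximum principle (compare \cite[Proposition 1]{PC} and \cite{CCP1}).

\begin{lem}\label{maximum}
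Every solution of \eqref{lin} satisfies $m(s)\le y_i(t)\le M(s)$ for all $i$, $s\ge0$ and $t\ge s-\tau$.
\end{lem}

\begin{proof}
Fix $s'>s$, let $\mu$ be the minimum of all the $y_i$ on $[s-\tau,s']$, and take $u=y-\mu$. By \eqref{key}, each $w_i$ is nonnegative and nondecreasing on $[s,s']$, so if it vanishes somewhere in this interval, it vanishes at $s$. Thus $\mu$ is attained on $[s-\tau,s]$, that is, $\mu=m(s)$. For the upper bound, consider $-y$.
\end{proof}

From now on we write
\[
h:=T+\tau,\qquad L:=\gamma h+\tau,\qquad \kappa:=e^{-KL}/L.
\]

\begin{prop}\label{contraction}
Let $s\ge0$ and $\delta\in(0,1]$. Suppose that $\int_t^{t+T}a_{ij}\ge\delta$ for every arc $(j,i)$ and all $t\in[s,s+L]$. Then every solution of \eqref{lin} satisfies
\[
D(s+L)\le\bigl(1-e^{-KL}\delta^\gamma\bigr)D(s).
\]
\end{prop}

\begin{proof}
Let $u$ be either $y-m(s)$ or $M(s)-y$. By Lemma~\ref{maximum} and \eqref{key}, every $w_i$ is nonnegative and nondecreasing on $[s,\infty)$. For an arc $(j,i)$ and $t\in[s,s+\gamma h]$, integrating \eqref{key} gives
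\[
w_i(t+h)\ \ge\ \int_{t+\tau}^{t+h}a_{ij}(\sigma)\,w_j(\sigma-\tau_{ij}(\sigma))\,d\sigma\ \ge\ \delta\,w_j(t),
\]
because $\sigma-\tau_{ij}(\sigma)\ge t$. A vertex $i$ at distance $k\le\gamma$ from the root therefore has $w_i(s+kh)\ge\delta^kw_r(s)$, and so $w_i(t)\ge\delta^\gamma w_r(s)$ for all $t\ge s+\gamma h$. With $\Gamma:=e^{-KL}\delta^\gamma$, this yields
\[
u_i(t)\ge\Gamma\,u_r(s)\qquad\text{for all $i$ and all } t\in[s+L-\tau,s+L].
\]
Minimizing over $i$ and $t$, for the two choices of $u$, we find
\[
m(s+L)-m(s)\ge\Gamma\bigl(y_r(s)-m(s)\bigr),\qquad
M(s)-M(s+L)\ge\Gamma\bigl(M(s)-y_r(s)\bigr).
\]
The sum of these inequalities is the claim.
\end{proof}

\begin{cor}\label{critical}
Let $A>0$, and suppose that
\begin{equation}\label{crit}
\int_t^{t+T}a_{ij}(\sigma)\,d\sigma\ge\Bigl(\frac At\Bigr)^{1/\gamma}
\qquad\text{for every arc $(j,i)$ and all large } t.
\end{equation}
Then every solution of \eqref{lin} satisfies $D(t)=O(t^{-\kappa A})$ as $t\to\infty$.
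\end{cor}

\begin{proof}
Put $p=\kappa A$. For large $s$, Proposition~\ref{contraction} applies with $\delta^\gamma=A/(s+L)$. Since $1-pz\le e^{-pz}\le(1+z)^{-p}$ for $z\ge0$,
\[
D(s+L)\le\Bigl(1-\frac{pL}{s+L}\Bigr)D(s)\le\Bigl(\frac{s+L}{s+2L}\Bigr)^pD(s).
\]
So the locally bounded function $f(s):=(s+L)^pD(s)$ satisfies $f(s+L)\le f(s)$ for all large $s$, and is therefore bounded.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{consensus}]
Fix a solution and evaluate $a_{ij}:=\chi_{ij}b_{ij}$ along it. Each of the $d$ coordinates of $(x_i)_i$ solves \eqref{lin} with $K=\|\psi\|_\infty$. By Lemma~\ref{maximum} the opinions stay in a compact set, so the values of $\psi$ in \eqref{rates} are at least some $\psi_0>0$. As $\beta\le1/\gamma$, condition \eqref{PE} gives, for every arc and all $t\ge1$,
\[
\int_t^{t+T}a_{ij}(\sigma)\,d\sigma\ge\frac{\psi_0\tilde\alpha}{N-1}\,(2t)^{-1/\gamma}.
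\]
Thus \eqref{crit} holds for some $A>0$. Corollary~\ref{critical}, applied to each coordinate, gives $d_X(t)=O(t^{-\kappa A})$.
\end{proof}

\begin{rem}[Case $\beta=0$]
Here Proposition~\ref{contraction} applies for all $s\ge0$ with the same constant $\delta=\min\{1,\psi_0\tilde\alpha/(N-1)\}$. The convergence is then exponential, as observed in \cite{CCP2}.
\end{rem}

\begin{rem}[The exponent $1/\gamma$ is critical]
For every $\gamma\ge1$ and $\beta>1/\gamma$, consensus can fail on some digraph of depth $\gamma$. Take scalar agents labelled $0,\dots,\gamma$, no delays, and $\psi\equiv N-1$. Give the arcs $(k-1,k)$, $1\le k\le\gamma$, the weight $\varepsilon(t)=\varepsilon_0(1+t)^{-\beta}$ with $\varepsilon_0\in(0,1]$. Give the arcs $(\gamma,k)$, $1\le k<\gamma$, the weight $1$. The root is $0$, the depth is $\gamma$, and \eqref{PE} holds.

Start from $x_0=0$ and $x_1=\dots=x_\gamma=1$, and set $g_k=x_k-x_{k-1}$. Then $|g_1|\le1$ by Lemma~\ref{maximum}. For $k\ge2$ we have $g_k(0)=0$ and $\dot g_k=-(1+\varepsilon)g_k+\varepsilon g_{k-1}$, so
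\[
|g_k(t)|\le\int_0^te^{-(t-\sigma)}\varepsilon(\sigma)\,|g_{k-1}(\sigma)|\,d\sigma .
\]
Since $\varepsilon(\sigma)\le(1+t-\sigma)^\beta\varepsilon(t)$, induction gives $|g_k|\le C_k\varepsilon^{k-1}$ with $C_k$ independent of $\varepsilon_0$. Hence $|\dot x_\gamma|=\varepsilon|g_\gamma|\le C_\gamma\varepsilon^\gamma$, whose integral over $[0,\infty)$ is at most $1/2$ for small $\varepsilon_0$. Then $x_\gamma\ge1/2$ and $x_0=0$ at all times.
\end{rem}

\section{The second-order alignment model}\label{sec4}

Now the agents have positions $x_i(t)\in\R^d$ and velocities $v_i(t)\in\R^d$, governed by
\begin{equation}\label{CS}
\dot x_i(t)=v_i(t),\qquad
\dot v_i(t)=\sum_{j\ne i}\chi_{ij}b_{ij}(t)\bigl(v_j(t-\tau_{ij}(t))-v_i(t)\bigr).
\end{equation}
The rates $b_{ij}$ are given by \eqref{rates} with $\psi(x,x')=\tilde\psi(|x-x'|)$.

\begin{defn}[Flocking]
Let $d_X$ be as above and $d_V(t):=\max_{i,j}|v_i(t)-v_j(t)|$. A solution of \eqref{CS} \emph{exhibits asymptotic flocking} if $d_X$ is bounded on $[-\tau,\infty)$ and $d_V(t)\to0$ as $t\to\infty$.
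\end{defn}

\begin{thm}\label{flocking}
Let $\mathcal G$ be rooted with depth $\gamma$, and let \eqref{PE} hold with exponent $\beta\ge0$. Let $\tilde\psi$ be bounded and continuous, with $\tilde\psi(R)\ge(1+R)^{-\eta}$ for all $R\ge0$, where
\[
\eta>0,\qquad(\eta+\beta)\gamma\le1.
\]
Then every solution of \eqref{CS} exhibits asymptotic flocking.
\end{thm}

The case $(\eta+\beta)\gamma<1$ is \cite[Theorem 4.1]{CCP2}.

\subsection{Proof of the flocking result}

\begin{proof}[Proof of Theorem~\ref{flocking}]
Each coordinate of $(v_i)_i$ solves \eqref{lin} with $a_{ij}=\chi_{ij}b_{ij}$ and $K=\|\tilde\psi\|_\infty$. By Lemma~\ref{maximum}, all speeds are bounded by a constant $V$. In particular $d_X(t)=O(t)$, because
\begin{equation}\label{dX}
d_X(t)\le d_X(0)+\int_0^td_V(\sigma)\,d\sigma .
\end{equation}
The bound on the speeds also gives
\begin{equation}\label{arg}
|x_i(\sigma)-x_j(\sigma-\tau_{ij}(\sigma))|\le d_X(t)+2Vh
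\qquad\text{for } t\ge\tau,\ \sigma\in[t,t+T].
\end{equation}
So, for every arc and all $t\ge\tau$,
\[
t^{1/\gamma}\int_t^{t+T}a_{ij}(\sigma)\,d\sigma\ \ge\ q(t):=\frac{\tilde\alpha}{N-1}\cdot\frac{t^{1/\gamma}}{(1+t)^\beta\,\bigl(1+2Vh+d_X(t)\bigr)^\eta}.
\]
It suffices to show that $q(t)\to\infty$. Indeed, \eqref{crit} then holds with $A=2/\kappa$, Corollary~\ref{critical} gives $d_V(t)=O(t^{-2})$, and $d_X$ is bounded by \eqref{dX}.

If $\eta+\beta<1/\gamma$, then $q(t)\to\infty$ follows at once from $d_X(t)=O(t)$.

If $\eta+\beta=1/\gamma$, the same bound gives $\liminf_{t\to\infty}q(t)>0$. Thus \eqref{crit} holds for some $A>0$, and $d_V(t)\to0$ by Corollary~\ref{critical}. Now \eqref{dX} gives $d_X(t)=o(t)$. Since $\eta>0$, we again have $q(t)\to\infty$.
\end{proof}

\begin{rem}[Case $\beta=0$]
It is noted in \cite{CCP2} that for $\beta=0$ the flocking is exponential, and that the power bound on $\tilde\psi$ can be relaxed. It is enough that $\tilde\psi$ be positive, bounded and continuous with $\int_0^\infty\phi^\gamma=\infty$, where $\phi(R):=\min_{[0,R]}\tilde\psi$. This also follows from Proposition~\ref{contraction}, by a discrete form of the argument of Ha and Liu \cite{HL}.

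Let $F_n$ be the sum of the oscillations $D(nL)$ of the $d$ velocity coordinates, so that $d_V\le F_n$ on $[nL,\infty)$. Put $X_n:=d_X(0)+2V(L+h)+L\sum_{k=0}^{n-1}F_k$. For $n\ge1$ and $t\in[nL,(n+1)L]$, the right-hand side of \eqref{arg} is at most $X_n$. Proposition~\ref{contraction} thus applies at $s=nL$ with $\delta=c\,\phi(X_n)$, where $c=\min\{\tilde\alpha/(N-1),1/K\}$, and gives
\[
F_n-F_{n+1}\ \ge\ e^{-KL}c^\gamma\phi(X_n)^\gamma F_n\ \ge\ \kappa c^\gamma\int_{X_n}^{X_{n+1}}\phi(R)^\gamma\,dR .
\]
Summing over $n$ shows that $(X_n)$ is bounded, and hence so is $d_X$. The first inequality then shows that $F_n$ decays geometrically.
\end{rem}

\begin{thebibliography}{99}

\bibitem{ABR} F. Ancona, M. Bentaibi and F. Rossi, \emph{Exponential convergence of multiagent systems with lack of connection}, arXiv:2510.11334.

\bibitem{BF} B. Bonnet and \'E. Flayac, \emph{Consensus and flocking under communication failures for a class of Cucker--Smale systems}, arXiv:1904.01368.

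\bibitem{CCP1} C. Cicolani, E. Continelli and C. Pignotti, \emph{First and second-order Cucker--Smale models with non-universal interaction, time delay and communication failures}, arXiv:2407.06647.

\bibitem{CCP2} C. Cicolani, E. Continelli and C. Pignotti, \emph{Asymptotic consensus and flocking under decaying persistent excitation on rooted digraphs}, arXiv:2608.27263.

\bibitem{CS} F. Cucker and S. Smale, \emph{Emergent behavior in flocks}, IEEE Trans. Automat. Control 52 (2007), 852--862.

\bibitem{DHK} J.-G. Dong, S.-Y. Ha and D. Kim, \emph{Interplay of time-delay and velocity alignment in the Cucker--Smale model on a general digraph}, arXiv:1812.00857.

\bibitem{HL} S.-Y. Ha and J.-G. Liu, \emph{A simple proof of the Cucker--Smale flocking dynamics and mean-field limit}, Commun. Math. Sci. 7 (2009), 297--325.

\bibitem{HW} S.-Y. Ha and X. Wang, \emph{Weak flocking for phase-spatially extended kinetic Cucker--Smale equation in a confining force field}, arXiv:2608.22709.

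\bibitem{Has} J. Haskovec, \emph{Direct proof of unconditional asymptotic consensus in the Hegselmann--Krause model with transmission-type delay}, arXiv:2010.14071.

\bibitem{HK} R. Hegselmann and U. Krause, \emph{Opinion dynamics and bounded confidence: models, analysis and simulation}, J. Artif. Soc. Soc. Simul. 5 (2002), no.~3.

\bibitem{Mor} L. Moreau, \emph{Stability of continuous-time distributed consensus algorithms}, arXiv:math/0409010.

\bibitem{Mos} J. Moser, \emph{On Harnack's theorem for elliptic differential equations}, Comm. Pure Appl. Math. 14 (1961), 577--591.

\bibitem{PC} A. V. Proskurnikov and G. Calafiore, \emph{New results on delay robustness of consensus algorithms}, arXiv:2009.02714.

\bibitem{RC} M. Rodriguez Cartabia, \emph{The Cucker--Smale model with time delay}, arXiv:2008.09530.

\bibitem{SB} C. Somarakis and J. S. Baras, \emph{Delay-independent stability of consensus networks with application to flocking}, Proc. 12th IFAC Workshop on Time Delay Systems (2015), 159--164.

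\end{thebibliography}

\end{document}
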